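# Cycled Adversarial Filters: Polynomial Error Growth for Representable Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative filters fit a model to the forecast ensemble, condition it on the new observation, and draw the next ensemble from the result. Each fit is trained on the output of the previous one, so one-step error bounds can compound exponentially. We construct an adversarial fit for which they do not.

Consider any state-space model with a known likelihood and a simulator for its dynamics. Suppose that its exact forecast laws lie within root-mean-square Hellinger distance $\varepsilon$ of a known dictionary of $e^H$ densities. With $N$ members, our filter has total variation error at most $6T\varepsilon+34T\sqrt{H/N}$ in each of the first $T$ cycles, on average over observations drawn from the model. No stability, mixing, smoothness or bound on importance weights is assumed.

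A lower bound for all online algorithms matches the dependence on $H$ and $N$, up to a factor depending only on $T$. Cycling a Gaussian-kernel MMD fit can instead require exponentially many members in $T$. As an application, $(dT/\varepsilon)^{O(\log d)}$ members give accuracy $\varepsilon$ in dimension $d$ when the evolution noise is isotropic Gaussian and the noise-free forecasts are strongly log-concave with second moment $O(d)$. The results bound the number of model runs, not the cost of fitting.

## 1 Introduction

Sequential data assimilation alternates between propagating an ensemble through a dynamical model and correcting it with an observation. Model runs are expensive, so the basic resource is the ensemble size. The particle filter (PF) is consistent, but it can need exponentially many members in the dimension (Snyder et al., 2008). The ensemble Kalman filter needs far fewer, but it is biased for non-Gaussian laws.

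Gong, Lin and Zhang (2025) proposed the adversarial transform particle filter (ATPF) to obtain the advantages of both. It trains a transformation of a small ensemble to match, in maximum mean discrepancy (MMD), the posterior supplied by a separate and larger PF. Their theory bounds one analysis step and one forecast step, but not their repetition. The method also inherits the weight collapse of its teacher, through the divergence $\chi^2(Q_t\|P_t)$ between posterior and forecast.

Removing the teacher means closing the loop: fit the forecast ensemble, apply Bayes' rule to the fit, and sample the next ensemble from the result. Zhou and Han (2026) show that this can work well in practice, and note that generative filters generally lack guarantees.

The obstacle is the following. Even if every *exact* forecast belongs to the model class, the training data come from the dynamics applied to a slightly wrong law, and that law need not belong to the class. Standard robust estimators lose a constant factor under such misspecification. Repeating them $T$ times gives a bound exponential in $T$.

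Existing theory avoids this obstacle in other ways. Time-uniform bounds for particle and transport filters use stability of the exact filter (Le Gland and Oudjane, 2004; van Handel, 2009; Al-Jarrah et al., 2023). Localization uses spatial decay of correlations (Rebeschini and van Handel, 2015). Jorgensen et al. (2026) compare transport filters with their own mean-field limits. The closest analysis is that of Boyen and Koller (1998). They *assume* that each projection moves the approximate belief only slightly farther from the true one.

In this paper we construct a fit with that property, from samples, for an arbitrary finite dictionary. This gives three results.

1. If the exact forecasts are close to a dictionary of $e^H$ densities, the cycled filter's error grows only linearly in $T$ (Theorem 1). Nothing else is required of the dynamics or the likelihood. For classes of finite Kullback–Leibler radius, filtering therefore reduces to density estimation (Corollary 1).
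2. With exact representability, $O(T^2H/\varepsilon^2)$ members give accuracy $\varepsilon$. In the worst case, every online algorithm needs order $TH/(\varepsilon^2\log 2T)$ members (Theorem 2). The remaining gap in $T$ is open.
3. The training objective matters. A cycled MMD fit can fail after $2\log N$ cycles on a rapidly mixing finite model, although its convex model class contains the truth (Proposition 2).

The fit has several antecedents. Bousquet, Kane and Moran (2019) and Bousquet et al. (2021) learn a density that is nearly as close to every candidate as the data law is, in total variation. A population version for relative entropy follows from the reverse information projection (Li, 1999). We need a Hellinger version, because Hellinger distance passes through the normalization in Bayes' rule. Our algorithm combines the Prod update (Cesa-Bianchi et al., 2007), defensive forecasting (Vovk et al., 2005), and square-root likelihood ratios as in Baraud et al. (2017).

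Section 2 fixes the setting and Section 3 defines the filter. Section 4 states the guarantees, Section 5 gives the MMD counterexample, and Section 6 concludes. Proofs are in Appendix A.

## 2 State-Space Models and Ensemble Methods

### 2.1 State-Space Models

The states take values in standard Borel spaces and satisfy

$$x_0\sim Q_0,\qquad x_t\sim K_t(x_{t-1},\cdot),\qquad y_t\sim g_t(\cdot\mid x_t).$$

Here $K_t$ is any Markov kernel, possibly deterministic, and $g_t$ is a density with respect to a $\sigma$-finite measure. The forecast $P_t$, predictive density $m_t$ and posterior $Q_t$ are

$$P_t=Q_{t-1}K_t,\qquad m_t(y)=\int g_t(y\mid x)\,P_t(dx),\qquad Q_t=\frac{g_t(y_t\mid\cdot)\,P_t}{m_t(y_t)}.$$

A filter knows $Q_0$ and $g_t$. It can access $K_t$ only by simulation, at most $N$ times in cycle $t$ and before seeing $y_t$. Expectations are over the simulations and over observations generated by the model.

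### 2.2 Forecast Dictionaries

For finite measures, define the Hellinger distance by

$$h^2(\alpha,\beta)=\int\big(\sqrt{d\alpha}-\sqrt{d\beta}\big)^2 .$$

It is a metric, and Markov kernels do not increase it. For probability measures, $\mathrm{TV}\le h\le\sqrt2$ and $h^2\le\mathrm{KL}$. For probability measures $P,P'$ and a scalar $\ell\ge0$,

$$h^2(P,\ell P')=(1-\sqrt\ell)^2+\sqrt\ell\,h^2(P,P'). \tag{1}$$

A *dictionary* $\mathcal D_t$ is a set of at most $e^H$ probability densities with respect to a $\sigma$-finite measure $\lambda_t$. It may depend measurably on $y_{1:t-1}$. An example is a net of a parametric family of generative densities. Its approximation error is

$$\varepsilon_t=\Big(\mathbb E\min_{p\in\mathcal D_t}h^2(P_t,p)\Big)^{1/2}.$$

This quantity concerns only the exact forecast. It says nothing about how the dynamics act on any other law.

## 3 Hellinger Adversarial Filter

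Each dictionary element $p$ acts as a discriminator. Against a proposed density $q$, it uses the test function $\sqrt{p/q}$ and gains weight when the ensemble scores higher on this test than $q$ predicts. The generator chooses $q$ so that the weighted gain of all discriminators is zero at every point.

**Algorithm 1.** Fix $0<\eta\le1/100$ and set $\hat Q_0=Q_0$. For $t=1,\dots,T$, perform the following steps.

**Step 1 (forecast).** Draw $N$ independent states from $\hat Q_{t-1}$ and pass each through $K_t$. This gives an i.i.d. sample $x^1,\dots,x^N$ from $A_t=\hat Q_{t-1}K_t$.

**Step 2 (fit).** Start with uniform weights $w_p$ on $\mathcal D_t$. For $j=1,\dots,N$, set

$$f=\sum_p w_p\sqrt p,\qquad q_j=\frac{f^2}{\|f\|_{L^2(\lambda_t)}^2},$$

and update

$$w_p\leftarrow w_p\left[1+\eta\left(\sqrt{\frac{p(x^j)}{q_j(x^j)}}-\int\sqrt{p\,q_j}\,d\lambda_t\right)\right]. \tag{2}$$

Where $f=0$, interpret $\sqrt{p/q_j}$ as $\|f\|_{L^2(\lambda_t)}$. Return $\hat P_t=N^{-1}\sum_jq_j$.

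**Step 3 (analysis).** Set $\hat m_t(y)=\int g_t(y\mid x)\hat P_t(dx)$ and $\hat Q_t=g_t(y_t\mid\cdot)\hat P_t/\hat m_t(y_t)$. If the denominator vanishes, set $\hat Q_t=\hat P_t$.

The ensemble is never reweighted by the likelihood. The key property of Step 2 is that it barely increases the distance to *any* dictionary element, whatever law generated the ensemble.

**Proposition 1 (Nearly non-expansive fitting).** *Let $\hat P$ be the output of Step 2 on $N$ independent samples from an arbitrary probability measure $A$. For every $p$ in the dictionary,*

$$\mathbb E\,h^2(p,\hat P)\le(1+62\eta)\,h^2(p,A)+\frac{3H}{2\eta N}.$$

An ordinary oracle inequality bounds the distance from $\hat P$ to $A$. Proposition 1 instead bounds the distance to a target that the algorithm never samples, with a leading constant that tends to one.

## 4 Theoretical Properties

### 4.1 Upper Bounds on the Filtering Error

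**Theorem 1 (Error over $T$ cycles).** *For any model and dictionaries as in Section 2, run Algorithm 1 with $\eta=1/(100T)$, and put*

$$\Delta=6\sum_{t=1}^T\varepsilon_t+34\,T\sqrt{H/N}.$$

*Then, for every $a>0$,*

$$\max_{t\le T}\mathbb E\,\mathrm{TV}(Q_t,\hat Q_t)\le\Delta,\qquad 
\mathbb P\Big(\max_{t\le T}\mathrm{TV}(Q_t,\hat Q_t)\ge a\Big)\le\frac{\Delta^2}{a^2}.$$

*The ratio $L_T=\prod_{t\le T}\hat m_t(y_t)/m_t(y_t)$ of estimated to true marginal likelihood satisfies $\mathbb E(1-\sqrt{L_T})^2\le\Delta^2/4$.*

The dimension enters only through $H$ and $\varepsilon_t$. There is no $\chi^2(Q_t\|P_t)$ term, so the observations may be arbitrarily informative.

The theorem also tolerates an inexact analysis transform. Suppose Step 1 samples independently from a law within Hellinger distance $\varepsilon'$ of $\hat Q_{t-1}$. Then the same bounds hold with $\varepsilon_t+\varepsilon'$ in place of $\varepsilon_t$.

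### 4.2 Ensemble Size Analysis

The first consequence converts a static sample complexity bound into a filtering bound.

**Corollary 1 (Reduction to density estimation).** *Let $\mathcal C$ be a known class of densities that almost surely contains $P_1,\dots,P_T$. Suppose that:*

- *$\sup_{p\in\mathcal C}\mathrm{KL}(p\|r)\le B$ for some density $r$;*
- *some estimator, given $n$ samples from any $p\in\mathcal C$, has Hellinger error at most $\varepsilon/(24T)$ with probability at least $1/2$.*

*Then there is a dictionary for which $\Delta\le\varepsilon$ whenever $N\ge10^4\,T^2(nB+1)/\varepsilon^2$.*

Conversely, filtering with $T=1$ and an uninformative observation is density estimation.

For a high-dimensional application, call a law $\mu$ on $\mathbb R^d$ *$\kappa$-regular* if every tilt proportional to $e^{\theta\cdot x-s|x|^2/2}\mu(dx)$, with $\theta\in\mathbb R^d$ and $s\ge0$, exists and has covariance at most $\kappa I$. Strongly log-concave laws with parameter $1/\kappa$ are $\kappa$-regular by the Brascamp–Lieb inequality. So are products of arbitrary laws on intervals of length $2\sqrt\kappa$.

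**Corollary 2 (Quasi-polynomial ensembles).** *Let $d\ge2$ and $x_t=\mathcal M_t(x_{t-1})+\sigma\xi_t$, with independent standard Gaussian $\xi_t$, measurable $\mathcal M_t$ and arbitrary likelihoods. Suppose that for each $t\le T$:*

- *the law of $\mathcal M_t(x_{t-1})$ given $y_{1:t-1}$ is almost surely $\kappa$-regular;*
- *$\mathbb E|\mathcal M_t(x_{t-1})|^2\le Ld$.*

*For $0<\varepsilon<1/2$, there is a dictionary depending only on $(d,T,\varepsilon,\kappa,\sigma,L)$ for which $\Delta\le\varepsilon$ whenever*

$$N\ge(dT/\varepsilon)^{C\log d},\qquad C=C(\kappa,\sigma,L).$$

The first hypothesis is the counterpart, for the noise-free forecast, of the log-concavity assumption of Gong, Lin and Zhang. Their PF teacher can need exponentially many members even in the linear Gaussian case. The static estimate behind this corollary rests on Baliga (2026). The new point is that it survives cycling, although the filter's own forecasts need not be regular.

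For stationary models, restarts give a bound over an infinite horizon.

**Corollary 3 (Time-uniform bound).** *Suppose that $K_t=K$, $g_t=g$ and $Q_0K=Q_0$. Every $n$ cycles, start a new copy of Algorithm 1 from $Q_0$ with horizon $T=2n$, and always report the oldest running copy. This uses at most $2N$ members, and*

$$\sup_{t\ge1}\mathbb E\,\mathrm{TV}(Q_t,\hat Q_t)\le\Delta+b(n).$$

*Here $\Delta$ is the bound of Theorem 1 for $T=2n$ and, in the two-sided stationary model,*

$$b(n)=\sup_{k,l>n}\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(x_0\mid y_{1-k:0}),\,\mathrm{Law}(x_0\mid y_{1-l:0})\big).$$

*If $K(x,\cdot)\ll Q_0$ for all $x$, then $b(n)\to0$.*

### 4.3 A Lower Bound

**Theorem 2 (Minimax lower bound).** *There is an absolute constant $c>0$ with the following property. For all integers $S,T,N\ge1$, there is a family of models on $4S$ states with common $Q_0$, likelihoods and dictionaries, such that $H\le S\log(2T)$ and $\varepsilon_t=0$. Every filter as in Section 2.1, even one that chooses its simulator inputs adaptively, satisfies*

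$$\mathbb E\,\mathrm{TV}(Q_T,\hat Q_T)\ge c\min\Big\{1,\sqrt{TS/N}\Big\}$$

*for some model in the family.*

Thus the factor $\sqrt{H/N}$ in Theorem 1 cannot be improved, and some polynomial growth in $T$ is unavoidable.

## 5 A Test Case for MMD Training

Define the *cycled MMD filter* by replacing Step 2 with exact minimization, over a class $\mathcal C$, of the Gaussian-kernel MMD to the forecast ensemble.

**Proposition 2 (Exponential instability).** *There is a time-homogeneous model on $130$ points of Euclidean space, with $K(x,\cdot)\ge\frac12Q_0$ for all $x$, and a convex one-parameter class $\mathcal C$ containing all its exact forecasts, with the following property. For any choice of bandwidths, the cycled MMD filter satisfies*

$$\mathbb P\Big(\max_{t\le2\log N}\mathrm{TV}(Q_t,\hat Q_t)\ge\tfrac14\Big)\longrightarrow1\qquad\text{as }N\to\infty.$$

On the same model, Algorithm 1 with an $N$-point grid of $\mathcal C$ containing $Q_0$ has $\Delta=34T\sqrt{\log N/N}$.

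The example is modelled on divergence examples for fitted value iteration (Baird, 1995; Tsitsiklis and Van Roy, 1996). It does not contradict the results for the ATPF, whose teacher runs independently of the fitted ensemble. It shows that the teacher cannot in general be removed while the MMD objective is kept.

## 6 Conclusion and Discussion

A cycled ensemble filter can be accurate over long horizons as soon as the exact forecasts are representable. Forecasting and conditioning do not amplify a suitably normalized Hellinger error, and the fitting step can be designed to share this property.

Three limitations remain. First, the upper and lower bounds on $N$ differ by a factor $T\log 2T$. Second, Step 2 visits every dictionary element, and sampling from $\hat Q_t$ may be hard, so we make no claim of computational efficiency. Third, the guarantees average over observations from the correct model, and the finite-horizon bound is informative only when $\sum_t\varepsilon_t$ is small.

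## Appendix A: Proofs

### Proof of Proposition 1

In round $j$, write $\phi_{p,j}=\sqrt{p/q_j}$ and $\rho_{p,j}=\int\sqrt{pq_j}\,d\lambda\in[0,1]$. The definition of $q_j$ gives, at every $x$,

$$\sum_pw_p\phi_{p,j}(x)=\|f\|_{L^2(\lambda)}=\sum_pw_p\rho_{p,j}.$$

Hence (2) keeps the weights positive and their sum equal to one. Each weight starts at no less than $e^{-H}$ and ends at no more than one, so

$$\sum_{j=1}^N\log\big[1+\eta(\phi_{p,j}(x^j)-\rho_{p,j})\big]\le H. \tag{3}$$

Fix $p$ and a round, and drop the subscripts. We claim that

$$\frac1\eta\int\log[1+\eta(\phi-\rho)]\,dA\ge(1-33\eta)h^2(p,q)-(1+8\eta)h^2(p,A). \tag{4}$$

Put $\bar\phi=\min\{\phi,1/(4\eta)\}$ and $\psi=\bar\phi-2\eta(\bar\phi-1)^2$. We have $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, and $2(1-\rho)^2\le2(1-\rho)=h^2(p,q)$. Therefore

$$\frac1\eta\log[1+\eta(\phi-\rho)]\ge\bar\phi-\rho-\eta(\bar\phi-\rho)^2\ge\psi-\rho-\eta h^2(p,q). \tag{5}$$

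Let $u^2,s^2,r^2$ be the densities of $A,p,q$ with respect to $\lambda+A$, with $u,s,r\ge0$. We show that, almost everywhere,

$$u^2\psi\ge2us-sr-8\eta(u-s)^2-32\eta(s-r)^2. \tag{6}$$

*Case 1: $r=0$.* Then $s=0$, because $w_p>0$. Also $\psi\ge-2\eta$ for every value of $\phi\ge0$. This gives (6).

*Case 2: $r>0$ and $\phi=s/r\le2$.* Here $\bar\phi=\phi$, and

$$u^2\phi-2us+sr=\phi(u-r)^2\ge0.$$

Since $|\phi-1|\le1$ and $r(\phi-1)=s-r$,

$$u^2(\phi-1)^2\le2(u-r)^2+2(s-r)^2\le4(u-s)^2+6(s-r)^2 .$$

These two inequalities give (6).

*Case 3: $r>0$ and $\phi>2$.* Here $\psi\ge\bar\phi(1-2\eta\bar\phi)$ and $2\eta\bar\phi\le1/2$. Thus

$$1/\psi\le1/\bar\phi+4\eta\le1/\phi+8\eta,$$

and

$$u^2\psi-2us\ge-s^2/\psi\ge-sr-8\eta s^2.$$

Since $s\le2(s-r)$, this gives (6).

Now integrate (6), using $2\int us=2-h^2(p,A)$ and $2\int sr=2\rho=2-h^2(p,q)$. Combining the result with (5) proves (4).

The sample $x^j$ is independent of the weights used in round $j$. Take expectations in (3), apply (4), and use convexity of $h^2(p,\cdot)$:

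$$(1-33\eta)\,\mathbb E h^2(p,\hat P)\le(1+8\eta)h^2(p,A)+\frac H{\eta N}.$$

For $\eta\le1/100$, we have $(1-33\eta)^{-1}\le1+50\eta\le3/2$ and $(1+8\eta)(1+50\eta)\le1+62\eta$. ∎

### Proof of Theorem 1

Let $\mathcal F_t$ be generated by the observations and ensembles of the first $t$ cycles. Given $\mathcal F_{t-1}$ and the ensemble of cycle $t$, the observation $y_t$ has density $m_t$. Define

$$L_t=\prod_{s\le t}\frac{\hat m_s(y_s)}{m_s(y_s)},\qquad D_t=h(Q_t,L_t\hat Q_t).$$

Then $\mathbb EL_t\le1$ and $D_0=0$. We track $D_t$, which compares the unnormalized filters on a common scale.

Fix a stopping time $\tau\le T$ and let $e_t=\|D_{t\wedge\tau}\|_2$. Let $p_t\in\mathcal D_t$ be a nearest element to $P_t$, and put $\delta_t=h(P_t,p_t)$. Both are $\mathcal F_{t-1}$-measurable. On the event $\{\tau\ge t\}\in\mathcal F_{t-1}$, define

$$F=h(p_t,L_{t-1}A_t),\qquad G=h(p_t,L_{t-1}\hat P_t),\qquad G'=h(P_t,L_{t-1}\hat P_t).$$

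On $\{\tau<t\}$, let all three equal $D_\tau$.

*Forecast.* The kernel $K_t$ does not increase $h$. Hence $F\le D_{(t-1)\wedge\tau}+\delta_t$, and

$$\|F\|_2\le e_{t-1}+\varepsilon_t.$$

Under inexact sampling, the pointwise bound gains the term $\sqrt{L_{t-1}}\,\varepsilon'$, whose $L^2$ norm is at most $\varepsilon'$. This proves the remark after the theorem.

*Fit.* Put $\beta=1+0.62/T$ and $\gamma=150TH/N$. On $\{\tau\ge t\}$, Proposition 1 and identity (1) give

$$\mathbb E[G^2\mid\mathcal F_{t-1}]\le(1-\sqrt{L_{t-1}})^2+\sqrt{L_{t-1}}\big(\beta h^2(p_t,A_t)+\gamma\big)\le\beta F^2+\gamma\sqrt{L_{t-1}}.$$

Since $\mathbb E\sqrt{L_{t-1}}\le1$, we obtain $\|G\|_2^2\le\beta\|F\|_2^2+\gamma$. The triangle inequality gives $\|G'\|_2\le\|G\|_2+\varepsilon_t$.

*Analysis.* For an observation $y_t=y$ with $m_t(y)>0$, homogeneity of $h^2$ gives

$$m_t(y)D_t^2=\int g_t(y\mid x)\Big(\sqrt{dP_t}-\sqrt{L_{t-1}\,d\hat P_t}\Big)^2.$$

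This also holds when $\hat m_t(y)=0$. Integrating in $y$ and using $\int g_t(y\mid x)\,dy=1$ gives $e_t\le\|G'\|_2$.

Combining the three steps,

$$e_t\le\varepsilon_t+\sqrt{\beta(e_{t-1}+\varepsilon_t)^2+\gamma}.$$

For $z\ge0$, the triangle inequality in $\mathbb R^2$ gives

$$\sqrt{\big(z+\sqrt{(t-1)\gamma}\big)^2+\gamma}\le z+\sqrt{t\gamma}.$$

By induction,

$$e_t\le\beta^{t/2}\Big(2\sum_{s\le t}\varepsilon_s+\sqrt{t\gamma}\Big).$$

Since $\beta^{T/2}\le e^{0.31}<1.37$, it follows that $\|D_\tau\|_2\le\Delta/2$.

Finally, (1) gives $|1-\sqrt{L_t}|\le D_t$. Hence

$$h(Q_t,\hat Q_t)\le D_t+|1-\sqrt{L_t}|\le2D_t.$$

Deterministic choices of $\tau$ give the expectation bound and the likelihood bound. For the probability bound, let $\tau$ be the first time that $\mathrm{TV}(Q_t,\hat Q_t)\ge a$, or $T$ if there is none, and apply Markov's inequality. ∎

### Proof of Corollary 1

Put $\delta=\varepsilon/(24T)$. Consider $M$ elements of $\mathcal C$ at pairwise Hellinger distance greater than $2\delta$. From $n$ samples, the estimator identifies a uniformly chosen one with probability at least $1/2$. The mutual information between that choice and the samples is at most $nB$. Fano's inequality gives $\log M\le2nB+2$.

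A maximal such set is therefore a dictionary with $\varepsilon_t\le2\delta$ and $H\le2nB+2$. Each of the two terms of $\Delta$ is then at most $\varepsilon/2$. ∎

### Proof of Corollary 2

Write $\varphi_t=\mathcal N(0,tI)$. We use the following result.

> **Baliga (2026), Proposition 9.** Let $K\ge1$, and let $p\ne q$ be positive $C^2$ densities on $\mathbb R^d$. Suppose that each has a log-density with Hessian bounded in operator norm by $K$, and that each satisfies $\mathrm{Cov}(X\mid X+\sqrt tZ=y)\preceq KI$ for all $t>0$ and $y$, where $Z$ is an independent standard Gaussian. Put $D(t)=\mathrm{KL}(p*\varphi_t\|q*\varphi_t)$ and $\Xi=-2\,d\log D/d\log(1+t)$. Then $\Xi(u)\le\Gamma\,\Xi(t)$ for $0\le t\le u$, where $\Gamma$ depends only on $K$.

*Interpolation.* Let $\mu,\mu'$ be distinct centered $\kappa$-regular laws. Put $a=\sigma^2/2$, $p=\mu*\varphi_a$ and $q=\mu'*\varphi_a$.

The Hessians of $\log p$ and $\log q$ have norm at most $\kappa/a^2+1/a$. Their posterior covariances are at most $(\kappa+a)I$, by the law of total covariance. So the cited result applies with $K=K(\kappa,\sigma)$.

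Set $u=(2\kappa+a+1)d^2$. Average $\Xi$, in the variable $\log(1+t)$, over $t\in[0,a]$ and over $t\in[a,u]$. The second average is at most $\Gamma$ times the first. Rearranging gives

$$D(a)\le D(0)^{1-\alpha}D(u)^\alpha \quad\text{for some }\alpha\in[c/\log d,\,1], \tag{7}$$

where $c=c(\kappa,\sigma)>0$. Convexity of relative entropy gives $D(0)\le\kappa d/a$.

*A net at large noise.* Put $v=u+a$ and $\Phi_k(\mu)=\mathbb E_\mu X^{\otimes k}/\sqrt{k!\,v^k}$. Regularity with $s=0$ makes each coordinate $\kappa$-subgaussian. Hence $\mathbb E|X|^{2k}\le2(2\kappa d)^kk!$, and $|\Phi_k(\mu)|^2\le2d^{-k}$.

Jensen's inequality gives $\mu'*\varphi_v\ge e^{-\kappa d/(2v)}\varphi_v\ge\varphi_v/2$. Bounding relative entropy by $\chi^2$ and expanding, as in Wu and Yang (2020), gives

$$D(u)\le2\iint e^{x\cdot x'/v}\,(\mu-\mu')(dx)\,(\mu-\mu')(dx')=2\sum_{k\ge1}|\Phi_k(\mu)-\Phi_k(\mu')|^2.$$

The vector $(\Phi_1,\dots,\Phi_m)$ lies in a ball of radius $\sqrt2$ in dimension at most $2d^m$. Choose a maximal family of centered regular laws whose vectors are $d^{-m/2}$-separated. It has at most $(4d^{m/2})^{2d^m}$ elements.

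Every centered regular $\mu$ has a neighbour $\mu'$ in this family with $D(u)\le18d^{-m}$. By (7), $D(a)\le Cde^{-cm}$. Taking $m=\lceil C\log(d/\delta)\rceil$ therefore gives

$$h(\mu*\varphi_{\sigma^2},\mu'*\varphi_{\sigma^2})\le\delta.$$

*Means.* The conditional mean of $\mathcal M_t(x_{t-1})$ has norm at most $\sqrt{Ld}/\delta$, except with probability at most $\delta^2$. Translate the smoothed net by the points of a $\sigma\delta$-net of that ball. A translation of length at most $\sigma\delta$ changes a $\varphi_{\sigma^2}$-smoothed law by at most $\delta$ in Hellinger distance.

The resulting dictionary has

$$\varepsilon_t^2\le(2\delta)^2+2\delta^2=6\delta^2,\qquad H\le(d/\delta)^{C\log d}.$$

Take $\delta=\varepsilon/(30T)$ and apply Theorem 1. ∎

### Proof of Corollary 3

By stationarity, Theorem 1 applies to each copy. A copy started at time $s$ targets $\mathrm{Law}(x_t\mid y_{s+1:t})$. The reported copy uses either all observations or more than $n$ of them, so the triangle inequality gives the bound.

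Now suppose that $K(x,\cdot)\ll Q_0$ for all $x$. Then the law of $x_0$ given all past observations has a density $f(x,\omega)$ with respect to $Q_0$. Under $Q_0\otimes\mathbb P$, the density given the last $k$ observations is the conditional expectation of $f$ given $(x,y_{1-k:0})$. This martingale converges in $L^1$, so $b(n)\to0$. ∎

### Proof of Theorem 2

*The models.* Put

$$a=\min\Big\{\sqrt{S/(20N)},\ \frac1{2\sqrt T}\Big\},\qquad a'=\operatorname{artanh}a\in[a,1.1a].$$

The state is $(k,u,b)\in\{1,\dots,S\}\times\{\pm1\}^2$, and it starts uniform. A model is indexed by signs $v_{t,j}$, for $t\le T$ and $j\le S$. The kernel $K_t$ preserves $(k,u)$ and draws a new sign $b_t$ with mean $a\,u\,v_{t,k}$. The observation is $b_t$ for $t<T$, and $(b_T,k)$ for $t=T$.

The forecast $P_t$ is determined by the $S$ pairs $\big(\sum_{s<t}v_{s,j}b_s,\ v_{t,j}\big)$. It therefore lies in a fixed set of at most $(2T)^S$ laws, which we take as the dictionary. Moreover,

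$$Q_T(u=1)=\tfrac12(1+\tanh a'R),\qquad R=\sum_{t\le T}v_{t,k}b_t.$$

*A reference law.* Draw the signs $v_{t,j}$ independently and uniformly. Let $\mathbb P_0$ be the law under which the observed $b_t$ are independent fair signs, while the simulator behaves as before. Then

$$\Lambda=\frac{d\mathbb P}{d\mathbb P_0}=\prod_t(1+a\,u\,v_{t,k}b_t),\qquad \mathbb E_0\Lambda^{-1}=(1-a^2)^{-T}\le\tfrac43.$$

By Cauchy–Schwarz, every event $E$ satisfies $\mathbb P(E)\ge\frac34\mathbb P_0(E)^2$.

*Remaining uncertainty.* Work under $\mathbb P_0$, and let $\mathcal G$ contain everything the algorithm sees, including its own randomness. Each simulator answer depends on one sign only. Given $\mathcal G$, the signs therefore remain independent, with means $\beta_{t,j}$.

One answer carries at most $2aa'\le\frac52a^2$ nats of information. Pinsker's inequality gives

$$\sum_j\mathbb E_0\beta_{t,j}^2\le5a^2N\le S/4.$$

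The index $k$ is uniform and independent of all simulator calls. By Markov's inequality, with probability at least $1/2$,

$$V:=\mathrm{Var}_0(R\mid\mathcal G)=\sum_t(1-\beta_{t,k}^2)\ge T/2.$$

On this event, the fourth central moment of $R$ given $\mathcal G$ is at most $3V^2+4V\le11V^2$. For every real $\mathcal G$-measurable $r$, it follows that

$$\mathbb E_0[(R-r)^4\mid\mathcal G]\le88\,\mathbb E_0[(R-r)^2\mid\mathcal G]^2.$$

The Paley–Zygmund inequality gives $\mathbb P_0(|R-r|\ge\sqrt T/2)\ge1/704$. The same bound holds if $r$ may take the values $\pm\infty$. Since $\mathbb E_0R^2=T$, the event

$$E=\big\{|R-r|\ge\sqrt T/2,\ \ |R|\le40\sqrt T\big\}$$

has $\mathbb P_0(E)\ge1/704-1/1600>0$.

Choose $r$ so that $\hat Q_T(u=1)=\frac12(1+\tanh a'r)$. On $E$, we have $|a'R|\le22$ and $|a'R-a'r|\ge a\sqrt T/2$, where $a\sqrt T/2\le1/4$. Hence $\mathrm{TV}(Q_T,\hat Q_T)\ge c\,a\sqrt T$ on $E$.

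Since $\mathbb P(E)$ is bounded below by an absolute constant, the claimed bound holds on average over the models. It therefore holds for at least one of them. ∎

### Proof of Proposition 2

*The model.* Identify the states with the standard basis of $\mathbb R^{130}$. For each sign $\pm$, there is one center and $64$ leaves. Let $\pi$ give mass $1/4$ to each center and $1/256$ to each leaf.

With probability $1/2$, the kernel $K$ draws from $\pi$. Otherwise it sends a leaf to its center, and a center to a uniformly chosen one of its leaves. Take $Q_0=\pi$ and uninformative observations. Then $P_t=Q_t=\pi$ for all $t$.

Let $v$ equal $\pm1$ at the centers and $\pm1/8$ at the leaves, according to their sign. Set

$$\mathcal C=\{\pi+\theta v:|\theta|\le1/32\}.$$

Direct calculation gives

$$|v|^2=4,\qquad\langle\pi,v\rangle=0,\qquad\langle vK,v\rangle=65/8,\qquad\mathrm{TV}(\pi+\theta v,\pi)=9|\theta|.$$

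*The fitted parameter.* Distinct states are equidistant. For any bandwidth, the MMD is therefore a positive multiple of the Euclidean distance between probability vectors. The fitted parameter satisfies

$$\theta_t=\mathrm{clip}\Big(\frac1{4N}\sum_jv(x^j)\Big)=\mathrm{clip}\Big(\frac{65}{32}\theta_{t-1}+\xi_t\Big),$$

where clip is projection onto $[-1/32,1/32]$. Given the past, $\xi_t$ is centered and has variance at most $1/(16N)$.

Under every forecast law of the filter, $|v|$ equals $1$ or $1/8$, each with probability $1/2$. So the conditional variance of $v(x^j)$ is bounded below.

*Escape.* Fix $C_0\ge1$. By the Berry–Esseen theorem, for large $N$ each cycle has conditional probability at least $c(C_0)>0$ of producing $|\theta_t|\ge C_0/\sqrt N$. With probability tending to one, this occurs by cycle $\frac12\log N$.

Put $\ell_i=C_0(3/2)^i/\sqrt N$. Suppose that $|\theta_t|\ge\ell_i$. Then $|\theta_{t+1}|\ge\min\{\ell_{i+1},1/32\}$ unless $|\xi_{t+1}|>\ell_i/2$. By Chebyshev's inequality, these exceptional probabilities sum to at most

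$$\sum_{i\ge0}\frac1{4N\ell_i^2}=\frac9{20C_0^2}.$$

Outside the exceptional events, $|\theta_t|$ reaches $1/32$ within $1.24\log N+1$ further cycles. The total variation error is then $9/32>1/4$. Let $N\to\infty$ and then $C_0\to\infty$. ∎
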